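# Lock-In Is Typical: A Tower of Exponentials for Tabular Policy Gradient Flow with Gaussian Rewards and a Large Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection–development lock-in occurs when on-policy learning stops visiting a region before that region has had time to improve. It has been exhibited in environments designed for the purpose, which leaves open how often it occurs and how much reward it costs. We answer both questions in a random model. Responses have a fixed length $H\ge2$ over $K$ tokens and carry independent standard Gaussian rewards. A tabular autoregressive softmax policy follows the exact gradient flow from the uniform initialization. As $K\to\infty$, the learning curve is, with high probability, a staircase with $H$ plateaus. Plateau $k\in\{0,\dots,H-1\}$ has reward asymptotic to $\sqrt{2(k+1)\log K}$, the reward of best-of-$K^{k+1}$ sampling. For $k\ge1$, it is reached at a time whose $k$-fold logarithm is asymptotic to $K^2/\sqrt{k+1}$. Approaching the optimum therefore takes a tower of exactly $H-1$ exponentials, although polynomial exposure suffices. The same height arises when small, fixed Gaussian errors are added to a binary verifier with one correct response.

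## 1 Introduction

An on-policy learner improves a behavior only while it keeps producing that behavior. Anonymous (2027) showed that this can be expensive. In a three-outcome environment, a safe fallback suppresses a region whose initial success probability is $q_0$. The region needs exposure of order $1/q_0$ to overtake the fallback, but collecting that exposure takes time $\exp(\Theta(1/q_0))$. That paper calls the effect *selection–development lock-in* (SDL), and leaves its prevalence and performance cost open.

A constructed example cannot tell us whether the obstacle is exceptional. We therefore draw the reward of every response at random, with no designed fallback or trap, and compute the limiting learning curve. The learner turns out to create its own fallbacks. Each good response that it finds suppresses the alternatives at every position, and the same thing happens again inside each suppressed alternative.

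Our results concern exact gradient flow for tabular softmax policies, with uniform initialization, fixed length $H$ and vocabulary size $K\to\infty$. There are three contributions.

1. For independent Gaussian rewards, we determine all plateaus of the learning curve and the times of the jumps between them, including the constant at the top of each tower. An additional exponential of training time gains as much reward as a factor $K$ in best-of-$N$ sampling.
2. We show that small Gaussian errors in a verifier with one correct response change the learning time from polynomial to a tower of height $H-1$.
3. We show that, from the second jump onward, scalar rescalings of the gradient with polynomially bounded speed remove at most one exponential.

The main difficulty is that suppressed regions do sometimes take the lead. A new leader receives full exposure, so repeated takeovers could destroy the barrier. We prove that they do not: the largest available improvements arrive first, and they leave few candidates for later takeovers.

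## 2 Related Work

**Lock-in and support loss.** The closest work is Anonymous (2027), from which we take the distinction between exposure and training time. Huang et al. (2026) construct a tabular instance on which optimization passes through exponentially poor coverage. Che et al. (2026) study collapse onto abstention, and Shang et al. (2026) classify the effects of imperfect rewards on policy gradient.

**Barriers for policy gradient.** Agarwal et al. (2021) prove asymptotic convergence when every state is a possible start. Mei et al. (2020) obtain an $O(1/t)$ rate whose constant depends on the smallest probability ever given to an optimal action. Li et al. (2023) construct a discounted MDP that needs $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations, by making delays compound along a chain. Their bound holds even with uniformly distributed starts. Ours uses a single start, as in generation from a prompt, but it holds on random instances and is asymptotically exact.

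**Comparison with sampling.** Yue et al. (2025) compare trained language models with repeated sampling from their base models. Mousavi-Hosseini and Erdogdu (2026) give guarantees polynomial in the inverse base likelihood, for policy gradient variants with exact binary rewards and a margin condition.

**Tools.** Our rewards form the random energy model of Derrida (1981). The variables $e^{-\theta_a}$ used below also appear in Barzdukas et al. (2026) and Lattimore (2026). The sets in Section 4.4 resemble limited discrepancy search (Harvey and Ginsberg, 1995).

## 3 Problem Formulation

### 3.1 Random tasks and the gradient flow

Responses are strings $y\in[K]^H$. Each proper prefix $v$ has its own logits $\theta_v\in\mathbb R^K$, and its next token is drawn from $\operatorname{softmax}(\theta_v)$. For a reward $r$, we study

$$
J(\theta)=\sum_y\pi_\theta(y)\,r(y),\qquad \dot\theta=\nabla J(\theta),\qquad\theta(0)=0. \tag{1}
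$$

Let $\xi(y)$ be independent standard Gaussians, drawn once before training, and put $\lambda=\sqrt{2\log K}$.

Throughout, $H\ge2$ is fixed and $K\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. We write $\exp^{(k)}$ and $\log^{(k)}$ for $k$-fold iterates. Constants $C$ depend only on $H$, and also on $\eta$ in Theorem 2.

### 3.2 The learning curve

Take $r=\xi$. The optimal reward is $(\sqrt H+o(1))\lambda$ w.h.p. Let $T(x)$ be the first time at which $J\ge x\lambda$.

**Theorem 1 (Staircase law).** *If $x<1$, then $T(x)\le K^{H+1}$ w.h.p. If $1\le k\le H-1$ and $\sqrt k<x<\sqrt{k+1}$, then*

$$
\boxed{\ \frac{\log^{(k)}T(x)}{K^2}\ \longrightarrow\ \frac1{\sqrt{k+1}}\quad\text{in probability.}\ } \tag{2}
$$

Since $J$ is nondecreasing, it follows that for $0\le k\le H-1$, w.h.p.,

$$
J(t)=(\sqrt{k+1}+o(1))\lambda\qquad\text{throughout}\qquad \exp^{(k)}(K^{H+1})\le t\le\exp^{(k+1)}(K). \tag{3}
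$$

The initial probability of a reward above $x\lambda$ is $q_0=K^{-x^2+o(1)}$. Sampling from the untrained policy finds such a reward in about $1/q_0$ draws. Training needs a tower of height $\lfloor\log(1/q_0)/\log K\rfloor$ to attain it on average.

### 3.3 A verifier with small errors

**Theorem 2 (Perturbed verifier).** *Fix a response $y^\star$ and a constant $0\le\eta<1/(2\sqrt H)$. Let*

$$
r(y)=\mathbf 1\{y=y^\star\}+\eta\,\xi(y)/\lambda,
$$

*and let $T^\star$ be the first time at which $J\ge1/2$. If $\eta=0$, then $T^\star\le4HK^H$. If $\eta>0$, then $\log^{(H-1)}T^\star/K^2\to\eta$ in probability.*

W.h.p. all errors are at most $\eta\sqrt H+o(1)$, and $y^\star$ remains the unique optimum.

### 3.4 Exposure, support and step size

The delay comes from lack of access. Suppose that the prefixes are trained one at a time, deepest first, each with forced access for time $K^2$. Each then comes within $1$ of its best child (Lemma 3). The resulting policy is within $H$ of optimal, after total exposure at most $2K^{H+1}$.

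The on-policy trajectory instead passes through a deep support valley.

**Corollary 1 (Valley and rescaled flows).** *Take $r=\xi$, $2\le k\le H-1$, $\sqrt k<x<\sqrt{k+1}$ and $0<c<1/\sqrt{k+1}$. The following hold w.h.p.*

*(a) Before $T(x)$, the probability of the best response falls below $1/\exp^{(k)}(cK^2)$.*

*(b) Every flow $\dot\theta=\alpha(t)\nabla J$ from $\theta=0$, with $\alpha\ge0$ and $\|\dot\theta\|\le K^{O(1)}$, needs time at least $\exp^{(k-1)}(cK^2)$ to reach $x\lambda$.*

Part (b) covers the normalized gradient. It also covers $\nabla J/\operatorname{sd}_\pi(r)$, the infinite-group limit of the GRPO score update (Shao et al., 2024).

## 4 Theoretical Analysis

### 4.1 Exposure and the selection clock

The *height* of a prefix is $h(v)=H-|v|$. A prefix of height one is a *block*. The *exposure* of $v$ is $\int_0^t\pi(v)\,dt'$, where $\pi(v)$ is the probability of producing $v$.

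Every gradient coordinate in the subtree of $v$ contains the factor $\pi(v)$. As a function of its exposure, that subtree therefore follows its own copy of (1). Write $V_v(s)$ for its expected reward after exposure $s$. This function is nondecreasing and depends only on the rewards below $v$. At the root, $V_\varnothing=J$.

When a prefix $v$ is under discussion, "time" means its exposure $s$. Let $\theta_a$ and $p_a$ be its logits and probabilities, and put

$$
\tau_a=\int_0^sp_a\,ds',\qquad Q_a=V_{va}(\tau_a),\qquad V=V_v(s)=\sum_ap_aQ_a.
$$

Then $d\theta_a/ds=p_a(Q_a-V)$. Hence $\sum_a\theta_a=0$ and $Z=\sum_ae^{\theta_a}\ge K$. In terms of the *clock* $u=\int_0^s ds'/Z$,

$$
\frac{d\tau_a}{du}=e^{\theta_a},\qquad \frac{d}{du}e^{-\theta_a}=V-Q_a. \tag{4}
$$

Suppose all rewards lie in an interval $I$ of length $R\ge1$. Equation (4) bounds each logit from below, and the zero sum gives $Z\le K(1+Ru)^{K-1}$. Thus

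$$
e^{-\theta_a}\le1+Ru,\qquad u\le s\le(1+Ru)^K. \tag{5}
$$

**Lemma 1 (Passing value upward).** *Let $z\in I$ and $S\ge1$.*

*(a) If $Q_a\ge z$ at clock $u_0$, then $V\ge z-1$ by time $[(1+R)(1+Ru_0)]^K$. In particular, $V_{va}(S)\ge z$ implies $V_v(e^{2KRS})\ge z-1$.*

*(b) If every child either satisfies $V_{va}(S)\ge z$ or has $\tau_a\le S$ at time $KRS$, then $V_v(KRS)\ge z-1$.*

*Proof.* (a) After $u_0$, and while $V<z-1$, the positive quantity $e^{-\theta_a}$ decreases at rate at least one. This lasts at most $1+Ru_0$ clock units, and (5) gives the time bound. For the second statement, (4) and (5) give $\tau_a\ge R^{-1}\log(1+Ru)$, so we may take $1+Ru_0=e^{RS}$.

(b) At $s=KRS$,

$$
sV_v(s)\ge\int_0^sV_v=\sum_a\int_0^{\tau_a}V_{va}\ge zs-KRS.\qquad\square
$$

### 4.2 The first plateau

Define the standardized average reward $g_w=K^{h(w)/2}V_w(0)$. For $h(v)\ge2$, the initial favorites at $v$ are

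$$
A_0(v)=\{a:\ g_{va}\ge\lambda-3\sqrt\lambda\}.
$$

Appendix A lists four elementary properties of the rewards and these sets, which hold w.h.p. We call the reward *regular* when they hold. We can then take $R=C\lambda$.

**Proposition 1 (First plateau).** *Assume regularity, fix $\delta\in(0,1/4)$, and let $K$ be large. Every prefix of positive height has $V_v(K^{H+1})\ge(1-o(1))\lambda$. Now let $h=h(v)\ge2$ and $n=K^{(h-1)/2}$, and let $M$ be the largest reward below $v$.*

*(a) At clock $n$, we have $V\ge(1-o(1))\lambda$, and every $a\notin A_0(v)$ has $\tau_a\le n$ and $\theta_a\le0$.*

*(b) If $h\ge3$, then up to time $\exp(K^{2.1})$ every $a\notin A_0(v)$ has $\tau_a\le n+K^{1.2}$ and $Q_a=o(1)$.*

*(c) If $h=2$, then up to time $\exp((1-\delta)K^2\lambda/M)$ every $a\notin A_0(v)$ has $Q_a\le\delta\lambda$.*

*(d) If $h=2$ and all rewards in the blocks $va$, $a\in A_0(v)$, are at most $(1+\delta)\lambda$, then $V\ge M-2\delta\lambda$ by time $\exp((1+C\delta)K^2\lambda/M)$.*

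The proof is in Appendix B. By (c) and (d), a larger reward ends the plateau sooner. This ordering is what limits the number of takeovers.

Part (a) and (4) give the starvation estimate. If $a\notin A_0(v)$ and $V-Q_a\ge m>0$ on the clock interval $[n,u]$, then

$$
e^{-\theta_a}\ge1+m(u-n),\qquad \tau_a\le n+m^{-1}\log(1+mu). \tag{6}
$$

### 4.3 Reaching the later plateaus

**Proposition 2 (Development).** *Fix $\delta>0$. Put $t_1=\exp(K^{2.1})$ and, for $k\ge2$, $t_k=\exp^{(k)}\big((1+\delta)K^2/\sqrt{k+1}\big)$. W.h.p.,*

$$
V_v(t_k)\ge(\sqrt{k+1}-\delta)\lambda\qquad\text{for all $v$ and }1\le k<h(v). \tag{7}
$$

*At the root, $t_1$ may be replaced by $\exp((1+\delta)K^2/\sqrt2)$.*

The proof finds a suitable descendant of height two and passes its value upward with Lemma 1 (Appendix C).

### 4.4 Confinement to few blocks

Fix a small $\epsilon>0$. We define a set $\mathcal L_k(v)$ of blocks, which will bound the value that $v$ can reach after $k$ exponentials of time. Let $\lambda x_k(v)$ be the largest reward in these blocks.

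Set $\mathcal L_{-1}(v)=\emptyset$. For a block, set $\mathcal L_k(v)=\{v\}$ for all $k\ge0$. For $h(v)\ge2$, set

$$
\begin{aligned}
A_k(v)&=A_{k-1}(v)\cup\{a:\ x_{k-1}(va)\ge\sqrt{k+1}-\epsilon\},&&k\ge1,\\
\mathcal L_k(v)&=\bigcup_{a}\mathcal L_{k-1}(va)\ \cup\bigcup_{a\in A_k(v)}\mathcal L_k(va),&&k\ge0.
\end{aligned} \tag{8}
$$

The set $A_k(v)$ holds the candidates for the lead, and all other children lag by one exponential. The sets $\mathcal L_k(v)$ increase with $k$. They contain all blocks below $v$ once $k\ge h(v)-1$.

**Proposition 3 (Few candidates).** *W.h.p., $|\mathcal L_k(\varnothing)|\le K^{k+C\epsilon}$ and $x_k(\varnothing)\le\sqrt{k+1}+C\epsilon$ for $0\le k\le H-1$.*

**Proposition 4 (Confinement).** *Assume regularity and (7) with $\delta=\epsilon/(2H^2)$. For large $K$, every prefix of height $h\ge1$ and every $k\ge1$ satisfy*

$$
V_v(s)\le\lambda x_{k-1}(v)\qquad\text{for }s\le\exp^{(k)}\!\Big(\frac{(1-h\delta)K^2}{x_k(v)}\Big). \tag{9}
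$$

These are proved in Appendices D and E. The exact gradient depends on every reward from the start, so the trajectory itself offers no independence. The sets (8) restore it, because a block's membership does not depend on its own rewards once its mean is known.

*Proof of Theorem 1.* The case $x<1$ is in Proposition 1. For $\sqrt k<x<\sqrt{k+1}$, Proposition 2 with $\delta\to0$ gives the upper bound in (2). For the lower bound, take $\epsilon$ so small that $\sqrt k+C\epsilon<x$. Propositions 3 and 4 give, w.h.p.,

$$
\log^{(k)}T(x)\ge\frac{(1-\epsilon)K^2}{\sqrt{k+1}+C\epsilon}.
$$

Let $\epsilon\to0$. $\square$

Theorem 2 and Corollary 1 are proved in Appendix F.

## 5 Conclusion

For tabular gradient flow on Gaussian rewards with a large vocabulary, lock-in occurs on all but a vanishing fraction of tasks. It compounds once for each token after the first. Its cost is explicit: on plateau $k$, the learner has a fraction $\sqrt{(k+1)/H}$ of the optimal reward.

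**Limitations and future work.** The limits are taken with $H$ fixed, and we give no rate of convergence in $K$. The results do not cover finite groups, regularization, shared parameters or rewards with useful structure across responses. The prevalence of lock-in in trained language models remains open, as does the learning curve for fixed $K$ and growing $H$.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR* 22(98), 2021.
- Anonymous. Selection–development lock-in: access starvation in on-policy learning. Submission to ICLR 2027.
- J. Barzdukas et al. Demonstrating generalization failures via mixtures of conditional policies. arXiv:2607.03478, 2026.
- X. Che, Y. Yuan, W. Zhao, C. Yu. Abstention as an action can kill both the reward gradient and the KL anchor. arXiv:2608.00301, 2026.
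- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24, 1981.
- W. Harvey, M. Ginsberg. Limited discrepancy search. *IJCAI*, 1995.
- A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: coverage collapse and reference resets. arXiv:2611.14467, 2026.
- T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming* 201, 2023.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- A. Mousavi-Hosseini, M. Erdogdu. Post-training with policy gradients: optimality and the base model barrier. arXiv:2603.06957, 2026.
- S. Shang, H. Strauss, S. Wei, S. Arora, N. Razin. When errors can be beneficial: a categorization of imperfect rewards for policy gradient. arXiv:2604.25872, 2026.
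- Z. Shao et al. DeepSeekMath: pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
- Y. Yue et al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? *NeurIPS*, 2025.

## A Regular Rewards

A reward, together with sets $A_0(v)$, is regular if the following hold uniformly over prefixes.

- **(R1)** If $h(v)\ge1$, then $\max_ag_{va}\ge\lambda-\sqrt\lambda$, $\max_a|g_{va}|\le C\lambda$ and $\sum_ag_{va}^2\le2K$.
- **(R2)** If $h(v)\ge2$, then $|A_0(v)|\le K^{o(1)}$, and $g_{va}\le\lambda-2\sqrt\lambda$ for $a\notin A_0(v)$.
- **(R3)** In each block, at most $K/\lambda^3$ rewards exceed $\sqrt\lambda$ in absolute value.
- **(R4)** The rewards of any two responses differ by at least $K^{-3H}$.

For $r=\xi$ and fixed $v$, the $g_{va}$ are independent standard Gaussians. The expected number above $\lambda-\sqrt\lambda$ is $\exp(\lambda^{3/2}-O(\lambda))\gg\log K$. The expected number above $\lambda-3\sqrt\lambda$ is at most $\exp(3\lambda^{3/2})=K^{o(1)}$. Also $\mathbb P(|\xi|>\sqrt\lambda)\le2e^{-\lambda/2}$.

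Gaussian, chi-squared and binomial tail bounds, with a union bound over $O(K^H)$ prefixes, now give (R1)–(R3) w.h.p. Property (R4) fails with probability at most $K^{2H}K^{-3H}$.

The sets $A_0(v)$ are functions of the block means. Given these means, the blocks are independent. Let $M_b$ be the largest reward in a block $b$ whose mean lies in $[-1,1]$. For fixed $x>1$,

$$
\mathbb P(M_b\ge x\lambda\mid\text{block means})=K^{1-x^2+o(1)}. \tag{10}
$$

Indeed, the centered rewards of a block are independent of its mean and have variance at most one. A union bound gives the upper estimate. For the lower estimate, the centered maximum is at least $x\lambda+1$ whenever the uncentered maximum is at least $x\lambda+2$ and the mean is at most $1$. This has probability at least $K^{1-x^2+o(1)}-e^{-K/2}$.

## B Proof of Proposition 1

Regularity is assumed throughout this appendix.

### B.1 Subtrees with little exposure

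**Lemma 2.** *If $h=h(v)\ge1$ and $s\le K^{h/2+1/4}$, then $V_v'(s)\le CK^{-h}$. In particular, $V_v(s)=o(1)$ in this range if $v$ is not the root.*

*Proof.* We use induction on $h$, noting that responses have constant values. While all $p_a\le2/K$, we have $\tau_a\le2K^{h/2-3/4}$. The induction hypothesis gives

$$
Q_a=K^{-(h-1)/2}\big(g_{va}+O(K^{-1/4})\big).
$$

Since $d\theta_a/d\tau_a=Q_a-V$, property (R1) yields $|\theta_a|\le C\lambda K^{-1/4}=o(1)$. So the condition $p_a\le2/K$ persists throughout the stated range. Finally,

$$
V_v'=\sum_ap_a^2(Q_a-V)^2+\sum_ap_a^2V_{va}'(\tau_a)\le\frac4{K^2}\sum_aQ_a^2+\frac2K\,CK^{-(h-1)}\le CK^{-h}.\qquad\square
$$

### B.2 Development of a block

**Lemma 3.** *Let $b$ be a block with largest reward $M$, and fix $\delta\in(0,1/4)$. For large $K$,*

$$
V_b\big((1-\delta)K/M\big)\le\delta\lambda,\qquad V_b\big((1+\delta)K/M\big)\ge M-\delta\lambda.
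$$

*Moreover, $M-V_b(s)\le K^2/s$ for all $s>0$. This last bound holds for arbitrary rewards.*

*Proof.* Write $r_a$ for the rewards in $b$. By (4),

$$
e^{-\theta_a}=1+\int_0^uV\,du'-r_au.
$$

The best token thus has probability at least $1/K$, so $V'\ge(M-V)^2/K^2$. Integrating gives the last bound, as in Mei et al. (2020). Subtracting the identity for the best token also gives $e^{-\theta_a}\ge(M-r_a)u$.

By (R1), $\lambda-\sqrt\lambda\le M\le C\lambda$ and $V\ge V_b(0)\ge-o(1)$. Fix a small $\zeta\in(0,\delta)$. For $u\le(1-\zeta)/M$ we have $e^{\theta_a}\le2/\zeta$, and so

$$
|V|\le\frac2{\zeta K}\sum_a|r_a|\le\frac3\zeta.
$$

Tokens with $|r_a|\le\sqrt\lambda$ therefore have $e^{\theta_a}=1+o(1)$, and (R3) gives $Z=(1+o(1))K$. The clock reaches $(1-\zeta)/M$ at time $(1-\zeta+o(1))K/M$. This proves the first bound.

Consider the subsequent period during which $V<M-\delta\lambda$. Tokens with $r_a\le M-\delta\lambda/2$ then carry total probability at least $\delta/C$, and each has $e^{\theta_a}\le C/\delta$. Hence $Z\le CK/\delta^2$.

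This period must end before clock $(1+\zeta)/M$. Otherwise, at that clock, every token with $|r_a|\le\sqrt\lambda$ would have $\theta_a\le-\zeta/2$. The remaining tokens, at most $K/\lambda^3$ in number, would have $\theta_a\le\log Z=O(\lambda^2)$. This contradicts $\sum_a\theta_a=0$.

The period therefore lasts for time at most $2\zeta CK/(\delta^2M)$. Taking $\zeta$ small proves the second bound. $\square$

Every block thus has value at least $(1-o(1))\lambda$ by time $K$. Repeated use of Lemma 1(b) gives the same bound for every prefix of positive height by time $K(KR)^{H-1}\le K^{H+1}$. This is the first assertion of Proposition 1.

### B.3 Parts (a)–(d)

**(a)** Let $a\notin A_0(v)$, and let $c$ maximize $g_{vc}$. While $\tau_a\le n$, Lemma 2 gives $Q_a\le(g_{va}+C)/n$. By (R1), (R2) and monotonicity,

$$
Q_c-Q_a\ge\frac{\sqrt\lambda}{2n},\qquad V-Q_a\ge-\frac{C_1\lambda}n
$$

for a constant $C_1$. Put $w=u/n$. Applying (4) to $e^{-\theta_a}-e^{-\theta_c}$ and to $e^{-\theta_a}$ gives

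$$
e^{-\theta_a}\ge\max\{\sqrt\lambda\,w/2,\ 1-C_1\lambda w\}.
$$

Integrate $d\tau_a/du=e^{\theta_a}$, splitting at $w=1/(2C_1\lambda)$. For $u\le n$, this gives $\tau_a\le Cn\log\lambda/\sqrt\lambda=o(n)$. So the condition $\tau_a\le n$ persists up to clock $n$.

For $u\in[n/2,n]$, all $a\notin A_0(v)$ have $\theta_a\le-1$. By (R2) and the zero sum, some logit exceeds $\sqrt K$. Since $s=\int Z\,du$, clock $n$ comes after time $K^{H+1}$. Hence $V\ge(1-o(1))\lambda$ at that clock.

**(b)** Define $u_1$ by $\log(1+u_1)=K^{1.2}$, and let $a\notin A_0(v)$. While $V-Q_a\ge1$ on $[n,u_1]$, estimate (6) gives $\tau_a\le n+K^{1.2}$. As $h\ge3$, this is less than $K^{(h-1)/2+1/4}$, so $Q_a=o(1)$ by Lemma 2. By continuity, these bounds hold up to clock $u_1$.

On $[u_1-1,u_1]$, estimate (6) gives $\theta_a\le-(1-o(1))K^{1.2}$ for all such $a$. Some logit is then at least $K^{2.2-o(1)}$. Hence clock $u_1$ comes after time $\exp(K^{2.1})$.

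**(c)** Put $\zeta=\delta/8$ and $u_1=\exp((1-\delta/2)K\lambda/M)$, and let $a\notin A_0(v)$. While $\tau_a\le(1-\zeta)K/M$, Lemma 3 gives $Q_a\le\zeta\lambda$. Then (6) applies with $m=(1-2\zeta)\lambda$. For $u\le u_1$, it yields

$$
\tau_a\le\frac{1-\delta/2+o(1)}{1-2\zeta}\cdot\frac KM<(1-\zeta)\frac KM.
$$

So $Q_a\le\zeta\lambda$ up to clock $u_1$. It remains to convert this clock value into time.

We claim that the set of clock values at which two given logits are both nonnegative has measure at most $K^C$. By (R4), we may label the two blocks $b,b'$ so that $M_b\ge M_{b'}+\gamma$, where $\gamma=K^{-3H}$. On the set in question, $d\tau_b/du\ge1$. Once measure $2K^2/\gamma$ of it has elapsed, Lemma 3 gives $Q_b-Q_{b'}\ge\gamma/2$ permanently. From then on, $e^{-\theta_{b'}}-e^{-\theta_b}$ increases at rate at least $\gamma/2$. It can lie in $[-1,1]$ for at most $4/\gamma$ further clock units, which proves the claim.

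Summing over pairs, we find a subset of $[u_1/2,u_1]$ of measure at least one on which only one logit is nonnegative. By (6), (R2) and the zero sum, that logit is at least $(1-o(1))K\log u_1$. Thus clock $u_1$ comes after time $\exp((1-\delta)K^2\lambda/M)$.

**(d)** Keep $u_1$ from (c), and let $b$ be the block containing $M$. Up to clock $u_1$ we have $V\le(1+\delta)\lambda$, so $V-Q_b\le(1+2\delta)\lambda$. By (4), at clock $u_1$,

$$
\tau_b\ge\frac{\log u_1}{(1+2\delta)\lambda}\ge(1-3\delta)\frac KM.
$$

Afterwards, $d\tau_b/du\ge1/(1+Ru)$. Hence $\tau_b\ge(1+\delta)K/M$ at the clock $u_2$ defined by

$$
1+Ru_2=(1+Ru_1)\,e^{4\delta RK/M}.
$$

Lemma 3 gives $Q_b\ge M-\delta\lambda$ there. Lemma 1(a), with $R=C\lambda$, completes the proof. $\square$

## C Proof of Proposition 2

Choose a constant $\zeta>0$ much smaller than $\delta$.

**The case $k\ge2$.** Put $x=\sqrt{k+1}-\zeta$. Call a prefix $w$ of height two *promising* if its largest reward is at least $x\lambda$, while all rewards in its $A_0(w)$-blocks are at most $(1+\zeta)\lambda$.

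With probability at least $1/2$, the block means below $w$ lie in $[-1,1]$ and $|A_0(w)|\le K^{o(1)}$. Condition on such means. By (10), the requirement on the $A_0(w)$-blocks holds with probability $1-o(1)$. Independently, one of the other blocks contains a reward of at least $x\lambda$ with probability $K^{2-x^2+o(1)}$.

A prefix of height $k+1$ has $K^{k-1}$ independent descendants of height two. The expected number of promising ones is therefore at least $K^{\zeta-o(1)}$. By binomial tail bounds, w.h.p. every such prefix has at least two.

By Proposition 1(d), a promising prefix reaches $(\sqrt{k+1}-3\zeta)\lambda$ by time $\exp((1+C\zeta)K^2/\sqrt{k+1})$. Apply Lemma 1(a) $k-1$ times to reach height $k+1$. Then apply Lemma 1(b) at each greater height. These steps lose at most $H$ in value and add $o(K^2)$ at the top of the tower. This proves (7) for $k\ge2$.

**The case $k=1$.** W.h.p. every prefix of height two contains a reward of at least $(\sqrt2-\zeta)\lambda$. By Lemmas 3 and 1, every prefix of height at least two reaches $(\sqrt2-\delta)\lambda$ by time $\exp(CK^2)\le t_1$.

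For the sharper statement at the root, consider the prefixes reached from it using only tokens in the sets $A_0$. They include only $K^{o(1)}$ blocks, which are determined by the block means. By (10), w.h.p. these blocks contain no reward above $(1+\zeta)\lambda$. So Proposition 1(d) applies to each of these prefixes of height two.

Now pass their values upward with Lemma 1(b). Children outside $A_0$ satisfy its exposure alternative, by Proposition 1(b). The root reaches $(\sqrt2-\delta)\lambda$ by time $\exp((1+\delta)K^2/\sqrt2)$. $\square$

## D Proof of Proposition 3

**Lemma 4.** *Hold the sets $A_0$ fixed. If a block $b$ is not in $\mathcal L_k(v)$, then changing its rewards leaves $\mathcal L_k(v)$ unchanged. Consequently, whether $b\in\mathcal L_k(v)$ does not depend on the rewards in $b$.*

*Proof.* We use induction on the height. The block lies in none of the sets $\mathcal L_j(va)$ with $j<k$. These sets and their maxima are unchanged, and hence so is $A_k(v)$. For $a\in A_k(v)$, the block is also outside $\mathcal L_k(va)$, so that set is unchanged too. $\square$

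Condition on block means that lie in $[-1,1]$ and satisfy (R2). By Lemma 4, the event $b\in\mathcal L_k(v)$ is independent of $M_b$. Summing (10) over blocks gives, for fixed $x>1$,

$$
\mathbb P(x_k(v)\ge x)\le\mathbb E|\mathcal L_k(v)|\cdot K^{1-x^2+o(1)}. \tag{11}
$$

We show by induction on the height that $|\mathcal L_k(v)|\le K^{k+C\epsilon}$ for all $k<H$, except with probability smaller than every power of $K$. This is clear for blocks.

Suppose it holds for the children of $v$. Since no set has more than $K^H$ elements, $\mathbb E|\mathcal L_{j-1}(va)|\le2K^{j-1+C\epsilon}$ for $1\le j<H$. By (11),

$$
\mathbb P\big(x_{j-1}(va)\ge\sqrt{j+1}-\epsilon\big)\le K^{-1+C'\epsilon}.
$$

These events are independent across $a$. A binomial tail bound and (R2) give $|A_k(v)|\le K^{C''\epsilon}$ with the required probability. Then (8) gives

$$
|\mathcal L_k(v)|\le K\cdot K^{k-1+C\epsilon}+K^{C''\epsilon}K^{k+C\epsilon}.
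$$

This completes the induction, in which the constant is enlarged at most $H$ times. Applying (11) at the root gives the bound on $x_k(\varnothing)$. $\square$

## E Proof of Proposition 4

Regularity gives $1-o(1)\le x_k(v)\le C$. If $k\ge h$, then $\lambda x_{k-1}(v)$ is the largest reward below $v$, and there is nothing to prove. The case $h=2$, $k=1$ follows from Proposition 1(c).

We proceed by induction on $h$. Let $h\ge3$ and $k\le h-1$, and let $T$ be the time bound in (9). It suffices to show that every child has $Q_a\le\lambda x_{k-1}(v)$ at time $T$.

**Children in $A_{k-1}(v)$.** For these, (8) gives $x_k(va)\le x_k(v)$ and $x_{k-1}(va)\le x_{k-1}(v)$. Since $\tau_a\le T$, the induction hypothesis gives the required bound.

**Other children, with $k=1$.** Here $T\le\exp(K^{2.1})$, so Proposition 1(b) gives $Q_a=o(1)$.

**Other children, with $k\ge2$.** By (8),

$$
x_{j-1}(va)<\sqrt{j+1}-\epsilon\quad(1\le j\le k-1),\qquad x_{k-1}(va)\le x_k(v). \tag{12}
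$$

Put $s_j=t_j$ for $1\le j<k$, and $s_k=T$. These times increase with $j$. Call $a$ *starved* up to a given time if $V-Q_a\ge1$ from clock $n$ until that time. By Proposition 1(a) and (b), it is starved up to $s_1$.

Suppose it is starved up to $s_j$, where $j\le k-1$. We first note that

$$
\log s_{j+1}\le\exp^{(j)}\!\Big(\frac{(1-h\delta)K^2}{x_j(va)}\Big). \tag{13}
$$

For $j=k-1$, this follows from the last inequality in (12). For $j\le k-2$, it follows from $x_j(va)<\sqrt{j+2}-\epsilon$, because the choice of $\delta$ ensures

$$
(1+\delta)(\sqrt{j+2}-\epsilon)\le(1-H\delta)\sqrt{j+2}.
$$

As long as $a$ remains starved during $[s_j,s_{j+1}]$, equations (5), (6) and (13) give

$$
\tau_a\le n+\log(1+s_{j+1})\le\exp^{(j)}\!\Big(\frac{(1-(h-1)\delta)K^2}{x_j(va)}\Big).
$$

The induction hypothesis for $va$ then yields

$$
Q_a\le\lambda x_{j-1}(va)<(\sqrt{j+1}-\epsilon)\lambda.
$$

On the same interval, (7) gives $V\ge(\sqrt{j+1}-\delta)\lambda$. Thus $V-Q_a\ge(\epsilon-\delta)\lambda>2$, and by continuity $a$ remains starved up to $s_{j+1}$.

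At the last step, $j=k-1$, we obtain $Q_a\le\lambda x_{k-2}(va)\le\lambda x_{k-1}(v)$ at time $T$. $\square$

## F Proofs of Theorem 2 and Corollary 1

Along the path to a response $y$, the gradient coordinates are $\pi(va)(V_{va}-V_v)$, where the values are those of the current policy. The differences sum to $r(y)-J$. Cauchy–Schwarz gives the following form of the inequality of Mei et al. (2020):

$$
\dot J=\|\nabla J\|^2\ge\pi(y)^2\,(r(y)-J)^2/H. \tag{14}
$$

### F.1 Proof of Theorem 2

If $\eta=0$, then $J=\pi(y^\star)$, and (14) gives $\dot J\ge J^2/(4H)$ until $T^\star$. Since $J(0)=K^{-H}$, we get $T^\star\le4HK^H$.

Let $\eta>0$ and $\beta=1/\eta>2\sqrt H$. Multiplying the reward by $\beta\lambda$ rescales time by that factor, which does not affect the limit. We may therefore take $r=\xi+\beta\lambda\mathbf 1_{y^\star}$, with target value $\beta\lambda/2$.

Keep the sets $A_0$ defined from $\xi$. The added reward changes each $g_w$ with $h(w)\ge1$ by $o(1)$, so the estimates of Appendix A still give regularity w.h.p. Inequality (7) also persists. For $k=1$, no maximum has decreased. For $k\ge2$, one of the two promising descendants in Appendix C is unaffected.

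*Lower bound.* Let $b^\star$ be the block containing $y^\star$. Under the reward $\xi$, symmetry and Proposition 3 give, for small $\epsilon$,

$$
\mathbb P\big(b^\star\in\mathcal L_{H-2}(\varnothing)\big)=\frac{\mathbb E|\mathcal L_{H-2}(\varnothing)|}{K^{H-1}}\longrightarrow0.
$$

By Lemma 4, this set is w.h.p. the same under $r$ and excludes $b^\star$. Hence $x_{H-2}(\varnothing)\le\sqrt{H-1}+C\epsilon<\beta/2$, while $x_{H-1}(\varnothing)=\beta+o(1)$. Proposition 4 gives

$$
\log^{(H-1)}T^\star\ge(1-\epsilon)K^2/\beta.
$$

*Upper bound.* Let $w$ be the ancestor of $y^\star$ of height two. W.h.p. $b^\star$ is not among its $A_0(w)$-blocks, by symmetry and (R2). By (10), those blocks w.h.p. contain no reward above $(1+\delta)\lambda$. Apply Proposition 1(d) at $w$, and then Lemma 1(a) $H-2$ times. This gives

$$
\log^{(H-1)}T^\star\le(1+C\delta)K^2/\beta.
$$

Let $\epsilon,\delta\to0$. $\square$

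### F.2 Proof of Corollary 1

Let $y$ be the best response, and let $p_{\min}$ be its smallest probability on $[0,T(x)]$. W.h.p. $r(y)-J\ge1$ on this interval. By (14), the derivative of $(r(y)-J)^{-1}$ is at least $p_{\min}^2/H$. Hence $p_{\min}^2\le H/T(x)$, and Theorem 1 gives (a).

A flow as in (b) moves along the same curve as (1), so it must pass through the point where $p_{\min}$ is attained. Since $\|\nabla\log\pi(y)\|\le\sqrt{2H}$, the distance from the origin to that point is at least

$$
\frac{\log(1/p_{\min})-H\log K}{\sqrt{2H}}.
$$

Apply (a) with a slightly larger $c$, and divide by the speed bound to obtain (b). The same bound on the score gives $\|\nabla J\|\le\sqrt{2H}\,\operatorname{sd}_\pi(r)$, so the flow $\nabla J/\operatorname{sd}_\pi(r)$ has bounded speed. $\square$
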